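\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Sharp Market Clearing Theorems for Time-dependent Pure Exchange Economies through Quasi-variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider pure exchange economies over $L^2([0,T],\mathbb R^m)$ with continuous quasi-concave utilities. A dynamic competitive equilibrium has to clear the markets only on average over time, and we ask how much more can always be achieved. We first solve a quasi-variational problem whose price set moves with the utility levels. We then characterize the closed convex clearing conditions that can be met in every economy, and the systems of homogeneous linear clearing conditions that can be met in every monotone economy. Finally, we prove a theorem of Lusin type. In every monotone economy there is a square integrable price at which the markets clear exactly outside a set of dates of arbitrarily small measure, while the total demand for each good equals its total supply. The exceptional set can be neither removed nor prescribed. No compactness, growth or properness assumption is made on the economy.
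\end{abstract}

\section{Introduction}\label{intro}

The existence of competitive equilibrium for finitely many goods was proved by Arrow and Debreu in 1954 \cite{AD}. When $m$ goods are traded over a period $[0,T]$, consumption plans and prices are commonly taken in $L=L^2([0,T],\mathbb R^m)$. Let $z\in L$ be the aggregate excess demand of utility maximizing agents at a price $p\in L$. A Walrasian equilibrium requires $z=0$. The \emph{dynamic competitive equilibrium} of the variational literature \cite{DMV,Rania13,SV} requires only
\begin{equation}\label{mean}
\int_0^T z^j(t)\,dt\le 0,\qquad j=1,\dots,m.
\end{equation}

The requirement $z=0$ is too strong in general. Mas-Colell \cite{MC} showed that equilibrium may fail to exist when the positive cone has empty interior, and Araujo and Monteiro \cite{AM91} showed that the failure can be generic. The known remedies change the model. One may impose properness on the preferences \cite{MC}, admit prices outside the dual space \cite{AM89}, accept approximate optimization \cite{ABB}, or add a production sector satisfying an interiority or cone condition \cite{Duffie,Zame}. One may also work in $L^\infty$ \cite{Bewley}, where Rania \cite{Rania25} obtains pointwise clearing under monotonicity and coercivity hypotheses.

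Recently, Sultana and Valecha \cite{SV} studied the quasi-variational inequality QVI$(F,f,K)$, which asks for $\bar p\in D$, $\bar x\in K(\bar p)$ and $\bar x^*\in F(\bar x)$ with
\begin{equation}\label{qvi}
\ip{f(\bar x)}{p-\bar p}+\ip{\bar x^*}{x-\bar x}\ge0\quad\text{for all }(p,x)\in D\times K(\bar p).
\end{equation}
Taking $f$ to be the excess supply, they deduce \eqref{mean} under norm compactness of the price set and of the range of a truncated budget map. Their reduction gives more than \eqref{mean}, namely $\ip pz\le0$ for every $p\in D$. Each price set thus carries its own clearing condition. This suggests a question which, as far as we know, has not been raised. \emph{If agents optimize exactly and prices stay in $L$, which clearing conditions can be met in every economy?}

In this article we answer this question. We show that a closed convex condition $z\in Z$, with $0\in Z$, can be met in every economy if and only if $Z$ contains the negative cone and has an interior point (Theorem \ref{main}). In particular, a dynamic competitive equilibrium always exists. For monotone economies, equalities can be imposed as well. Given a closed subspace $\Phi\subseteq L$, the condition $z\perp\Phi$ can be met in every monotone economy if and only if, for some constant $c$,
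\begin{equation}\label{test}
\|\phi\|_{L^2}\le c\,\big(\|\phi^-\|_{L^2}+\|\phi\|_{L^1}\big)\quad\text{for all }\phi\in\Phi .
\end{equation}
Theorem \ref{cones} gives the criterion for all closed convex cones. For instance, the markets can always be cleared at all odd harmonics, but not at all even ones. Finally, we go beyond convex conditions. In every monotone economy one can have equality in \eqref{mean} together with $z(t)=0$ outside a set of dates of arbitrarily small measure (Theorem \ref{lusin}).

Our existence arguments use the finite-dimensional approximation of Bewley \cite{Bewley} and an auxiliary technology. The idea that a technology with interior points keeps prices in the dual space is known \cite{Duffie,Zame}. What we add is that this mechanism gives the exact boundary for exchange economies, and that a technology depending on the utility levels confines the imbalance to a small set of dates.

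\section{Preliminaries and notations}\label{prel}

Let $X$ be a real reflexive Banach space, let $C\subseteq X$ be a closed convex cone, and put $C^*=\{p\in X^*:\ip px\ge0\text{ for all }x\in C\}$. Closed balls are denoted by $\bar B(x,r)$.

\begin{definition}
An \emph{economy} is a family $(\U_i,e_i)$, $i\in\mathcal I=\{1,\dots,n\}$, where $\U_i:C\to\mathbb R$ is norm continuous and quasi-concave, and $e_i\in C$ satisfies $\ip p{e_i}>0$ for all $p\in C^*\setminus\{0\}$. For $x\in C^n$ and $p\in C^*\setminus\{0\}$ we write
\begin{gather*}
e=\sum_ie_i,\qquad z(x)=\sum_ix_i-e,\qquad \U(x)=(\U_i(x_i))_{i\in\mathcal I},\\
M_i(p)=\{y\in C:\ip py\le\ip p{e_i}\}.
\end{gather*}
We call $x$ a \emph{demand at $p$} if each $x_i$ maximizes $\U_i$ over $M_i(p)$.
\end{definition}

The upper level sets of $\U_i$ are closed and convex, so $\U_i$ is weakly upper semi-continuous. Composing $\U_i$ with an increasing homeomorphism $\mathbb R\to(0,1)$ does not change the demands. In existence statements we therefore assume that $\U(x)\in\Delta:=[0,1]^n$. Every $y\in M_i(p)$ is the limit of the points $sy$, $s\uparrow1$, which cost strictly less than $e_i$. Hence
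\begin{equation}\label{cheap}
\sup\{\U_i(y):y\in M_i(p)\}=\sup\{\U_i(y):y\in C,\ \ip py<\ip p{e_i}\}.
\end{equation}

A quasi-concave function may be constant on an open set. We handle this with the adjusted level sets of Aussel and Hadjisavvas \cite{AH}. Let $\rho_i(x)$ be the distance from $x\in C$ to $\{y\in C:\U_i(y)>\U_i(x)\}$, with $\rho_i(x)=0$ if this set is empty. Write $y\succeq_ix$ if either $\U_i(y)>\U_i(x)$, or $\U_i(y)=\U_i(x)$ and $\rho_i(y)\le\rho_i(x)$. This relation is complete and transitive. Its strict part is denoted by $\succ_i$.

\begin{lemma}\label{adjusted}
For $x\in C$, the set $\{y\in C:y\succeq_ix\}$ is closed and convex. If $x$ does not maximize $\U_i$ over $C$, then $x$ is a norm limit of points $y\succ_ix$.
\end{lemma}
\begin{proof}
If $x$ is a maximizer, the set consists of all maximizers. Otherwise $G=\{y\in C:\U_i(y)>\U_i(x)\}$ is non-empty and convex, and the set equals
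$$\{y\in C:\U_i(y)\ge\U_i(x),\ \dist(y,G)\le\rho_i(x)\}.$$
This proves the first assertion. The second is clear if $\rho_i(x)=0$. If $\rho_i(x)>0$, take $g\in G$ and $y_s=(1-s)x+sg$ for $0<s<1$. Then $\U_i(y_s)\ge\U_i(x)$ and $\dist(y_s,G)\le(1-s)\rho_i(x)$, so $y_s\succ_ix$.
\end{proof}

We shall need the following fixed point theorem.

\begin{theorem}[\cite{Glicksberg}]\label{KFG}
Let $S$ be a non-empty compact convex subset of a Hausdorff locally convex space. Every map $S\to2^S$ with closed graph and non-empty convex values has a fixed point.
\end{theorem}

From Section \ref{unb} onwards, $X=X^*=L$ and $C=C^*$ is the cone of non-negative functions. The assumption on $e_i$ is then the survivability condition, that $e_i^j(t)>0$ almost everywhere for each $j$. We identify $L$ with $L^2(\Omega,\mu)$, where $\Omega=[0,T]\times\{1,\dots,m\}$ and $\mu$ is the product of Lebesgue measure and counting measure. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_1$ for the $L^1$ norm, $\one$ for the constant function, $\one_E$ for an indicator function, and $y^\pm=\max\{\pm y,0\}$. As in \cite{SV}, prices lie in
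$$P=\{p\in C:\ip p\one=T\}.$$
An economy is \emph{monotone} if $\U_i(x+y)\ge\U_i(x)$ and $\U_i(x+s\one)>\U_i(x)$ for all $i$, all $x,y\in C$ and all $s>0$. In a monotone economy every demand $x$ at $p$ satisfies Walras' law $\ip p{z(x)}=0$.

A norm compact set $S\subset L$ has, for each $\eta>0$, a finite $\eta$-net of bounded functions. Consequently there is $c>0$ with
\begin{equation}\label{split}
|\ip\phi w|\le\eta\|\phi\|+c\|\phi\|_1\quad\text{for all }\phi\in L,\ w\in S.
\end{equation}

\section{Existence Theorems on Quasi-variational Problems}\label{exist}
\subsection{Case of Bounded Price Maps}

We treat \eqref{qvi} with $f=-z$ and $K=\prod_iM_i$, after two changes. The agents' variational inequalities are replaced by the maximization problems they stand for. Further, the price set may depend on the utility levels.

\begin{theorem}\label{bounded}
Consider an economy in $X$ and a convex weakly compact set $D_0\subseteq C^*\setminus\{0\}$. Assume that $D:\Delta\to2^{D_0}$ satisfies the following:
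\begin{enumerate}
\item[(i)] $D$ has non-empty convex values, is lower semi-continuous for the norm topology, and has closed graph for the weak topology of $D_0$;
\item[(ii)] the set $\mathcal A=\bigcup_{v\in\Delta}\{x\in C^n:\ip p{z(x)}\le0\text{ for all }p\in D(v)\}$ is bounded.
\end{enumerate}
Then there are $\bar x\in C^n$ and $\bar p\in D(\U(\bar x))$ such that $\bar x$ is a demand at $\bar p$ and
$$\ip p{z(\bar x)}\le\ip{\bar p}{z(\bar x)}\le0\quad\text{for all }p\in D(\U(\bar x)).$$
\end{theorem}

\begin{proof}
Give $D_0$ the weak topology. Let $Q$ be the convex hull of a finite subset of $C$ containing $0$. The duality product is jointly continuous on $D_0\times Q$. For $p\in D_0$, let $\xi_i(p)$ be the set of all $x_i\in M_i(p)\cap Q$ such that
\begin{align}
x_i\succeq_iy\quad&\text{for every }y\in Q\text{ with }\ip py<\ip p{e_i},\label{xi1}\\
\ip p{x_i}\le\ip py\quad&\text{for every }y\in Q\text{ which maximizes }\U_i\text{ over }C.\label{xi2}
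\end{align}
If $M_i(p)\cap Q$ contains maximizers of $\U_i$ over $C$, a cheapest one lies in $\xi_i(p)$. Otherwise a $\succeq_i$-greatest element of $M_i(p)\cap Q$ lies in $\xi_i(p)$. Such an element exists by compactness, since the sets of Lemma \ref{adjusted} are closed and nested. By the same lemma, $\xi_i$ has convex values. Its graph is closed, because the strict inequality in \eqref{xi1} persists near $p$.

For $x\in Q^n$, let $\pi(x)$ be the non-empty convex set of maximizers of $\ip\cdot{z(x)}$ over $D(\U(x))$. For $q\in\pi(x)$ and $p\in X^*$ we have
\begin{equation}\label{price}
\ip p{z(x)}\le\ip q{z(x)}+\|z(x)\|\dist\big(p,D(\U(x))\big).
\end{equation}
Together with (i), this shows that $\pi$ has closed graph. Theorem \ref{KFG} gives $(p^Q,x^Q)$ with $p^Q\in\pi(x^Q)$ and $x_i^Q\in\xi_i(p^Q)$. The budget constraints give $\ip{p^Q}{z(x^Q)}\le0$, so $x^Q\in\mathcal A$.

Direct the sets $Q$ by inclusion. By (ii) and reflexivity, there is a subnet along which
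$$p^Q\rightharpoonup\bar p,\qquad x^Q\rightharpoonup\bar x\in C^n,\qquad\U(x^Q)\to\bar v,\qquad\ip{p^Q}{x_i^Q}\to c_i\le\ip{\bar p}{e_i}.$$
Each point of $C$ eventually belongs to $Q$. From (i) and \eqref{price} we get $\bar p\in D(\bar v)$ and
\begin{equation}\label{limit}
\ip p{z(\bar x)}\le\sum_ic_i-\ip{\bar p}e\le0\quad\text{for all }p\in D(\bar v).
\end{equation}
If $y\in C$ and $\ip{\bar p}y<\ip{\bar p}{e_i}$, then eventually $x_i^Q\succeq_iy$. Since closed convex sets are weakly closed,
\begin{equation}\label{quasi}
\ip{\bar p}y<\ip{\bar p}{e_i}\quad\Longrightarrow\quad\bar x_i\succeq_iy\ \text{ and }\ \bar v_i\ge\U_i(y).
\end{equation}

We claim that $c_i\le\ip{\bar p}{\bar x_i}$. If $\bar x_i$ maximizes $\U_i$ over $C$, this follows from \eqref{xi2} with $y=\bar x_i$. Otherwise $\bar x_i$ is a limit of points $y\succ_i\bar x_i$, and \eqref{quasi} gives $\ip{\bar p}{\bar x_i}\ge\ip{\bar p}{e_i}\ge c_i$.

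On the other hand, \eqref{limit} with $p=\bar p$ says that $\sum_i\ip{\bar p}{\bar x_i}\le\sum_ic_i$. Hence $c_i=\ip{\bar p}{\bar x_i}$ for every $i$, and $\bar x_i\in M_i(\bar p)$. By \eqref{cheap} and \eqref{quasi}, $\U_i\le\bar v_i$ on $M_i(\bar p)$. Weak upper semi-continuity gives $\U_i(\bar x_i)\ge\bar v_i$. Thus $\bar x$ is a demand at $\bar p$ and $\U(\bar x)=\bar v$. Now \eqref{limit} is the required inequality.
\end{proof}

\subsection{Case of the Unbounded Price Set}\label{unb}

The set $P$ is unbounded in $L$. We reduce it to bounded sets by means of an auxiliary technology $W(v)$, keeping only the prices at which this technology makes no profit.

\begin{theorem}\label{tech}
Consider an economy in $L$. Let $W\subset L$ be convex and weakly compact, let $\omega:\Delta\to L$ be continuous, and put $W(v)=W+\omega(v)$. Assume the following:
\begin{enumerate}
\item[(i)] $\inte(W-C)\ne\emptyset$;
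\item[(ii)] there is $p_0\in P$ with $\ip{p_0}{w+e}<0$ for all $v\in\Delta$ and $w\in W(v)$.
\end{enumerate}
Then there are $\bar p\in P$, a demand $\bar x$ at $\bar p$, $\lambda\in[0,1]$ and $\bar w\in W(\U(\bar x))$ such that
$$z(\bar x)\le\lambda\bar w\qquad\text{and}\qquad\ip{\bar p}w\le0\ \text{ for all }w\in W(\U(\bar x)).$$
If the economy is monotone, one can also arrange that $z(\bar x)=\lambda\bar w$.
\end{theorem}

\begin{proof}
Put $\sigma(p,v)=\max_{w\in W(v)}\ip pw$ and $D(v)=\{p\in P:\sigma(p,v)\le0\}$. With $a=\ip{p_0}e>0$ we have $\sigma(p_0,v)\le-a$. So $D(v)$ is convex and contains $p_0$.

Choose $\bar B(w_0,r)\subseteq W-C$ with $r>0$. For $p\in D(v)$ we have $\ip p{w_0+\omega(v)}+r\|p\|\le0$. Applying \eqref{split} to $S=w_0+\omega(\Delta)$ with $\eta=r/2$, we get $\|p\|\le2cT/r$. Hence all the sets $D(v)$ lie in the convex weakly compact set $D_0=P\cap\bar B(0,2cT/r)$.

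The graph of $D$ is closed, since $(p,v)\mapsto\ip p{w+\omega(v)}$ is continuous on $D_0\times\Delta$ for each $w\in W$. If $p\in D(v)$ and $s=\|p\|\,\|\omega(v')-\omega(v)\|$, then $\sigma(p,v')\le s$. Therefore $(ap+sp_0)/(a+s)\in D(v')$, which proves lower semi-continuity.

Next, the convex cone $Y(v)=\mathbb R_+W(v)-C$ is closed. Indeed, let $\lambda_kw_k-y_k$ converge, with $\lambda_k\ge0$, $w_k\in W(v)$ and $y_k\in C$. Since $\ip{p_0}{\lambda_kw_k-y_k}\le-a\lambda_k$, the sequence $(\lambda_k)$ is bounded. Along a subsequence, $\lambda_k$ converges and $w_k,y_k$ converge weakly, so the limit lies in $Y(v)$.

A non-zero functional which is non-positive on $Y(v)$ is a positive multiple of an element of $D(v)$. Suppose that $x\in C^n$ and $\ip p{z(x)}\le0$ for all $p\in D(v)$. By separation $z(x)\in Y(v)$, and so
$$-e\le z(x)\le\lambda w\quad\text{for some }\lambda\ge0,\ w\in W(v).$$
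Pairing with $p_0$ gives $\lambda\le1$. As $0\le x_i\le e+\lambda w$, the set $\mathcal A$ is bounded. Theorem \ref{bounded} now applies, and the last display with $x=\bar x$ proves the first assertion.

If the economy is monotone, put $y=\lambda\bar w-z(\bar x)\in C$. Walras' law gives $0\le\ip{\bar p}y=\lambda\ip{\bar p}{\bar w}\le0$. Thus $\bar x_1+y$ also maximizes $\U_1$ over $M_1(\bar p)$. Replacing $\bar x_1$ by it gives $z(\bar x)=\lambda\bar w$ and leaves $\U(\bar x)$ unchanged.
\end{proof}

\section{Application to Dynamic Market Clearing Problems}

\begin{definition}
A \emph{clearing set} is a closed convex set $Z\subseteq L$ containing $0$. A \emph{$Z$-equilibrium} is a price $p\in P$ together with a demand $x$ at $p$ such that $z(x)\in Z$. We call $Z$ \emph{bounded below} if $Z\subseteq w+C$ for some $w\in L$.
\end{definition}

Walrasian equilibria correspond to $Z=\{0\}$, and dynamic competitive equilibria to the set defined by \eqref{mean}.

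\subsection{Case of Convex Clearing Conditions}

To show that a condition cannot always be met, we use the mean value utilities
$$\U^b(x)=\int_0^T\sum_{j=1}^m b^j(t)^{3/2}\sqrt{x^j(t)}\,dt,\qquad b\in C.$$
They are concave, and monotone if $b\ne0$. They are also continuous, since H\"older's inequality gives $|\U^b(x)-\U^b(y)|\le\|b\|^{3/2}\|x-y\|^{1/2}$. The use of infinite marginal utility and of Baire category against exact clearing comes from \cite{MC,AM91}. Part (a) below finds how far this obstruction reaches.

\begin{theorem}\label{main}
Let $Z$ be a clearing set.
\begin{enumerate}
\item[(a)] Suppose that $\inte(Z-C)=\emptyset$, and fix an aggregate endowment $e$. Then there is a meagre subset $\mathcal N$ of $C$ with the following property. If an economy has aggregate endowment $e$ and one of its agents has utility $\U^b$ with $b\in C\setminus\mathcal N$, then it has no $Z$-equilibrium.
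\item[(b)] If $\inte(Z-C)\ne\emptyset$ and $Z$ is not bounded below, then every monotone economy has a $Z$-equilibrium.
\item[(c)] Every economy has a $Z$-equilibrium if and only if $-C\subseteq Z$ and $\inte Z\ne\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Z_k=Z\cap\bar B(0,k)$ for $k\ge1$. This set is weakly compact, so $Z_k-C$ is closed and convex.

(a) Let $b\ne0$, and suppose that $x_i$ maximizes $\U^b$ over $M_i(p)$. Then $p>0$ almost everywhere on $\{b>0\}$, since otherwise the agent could gain at no cost. Put $a=\ip p{e_i}$ and $I=\int_{\{b>0\}}b^3/p\,d\mu$. Let $I_k$ be the same integral over $E_k=\{0<b^3\le kp^2\}$. Then $I_k\le kT$ and $I_k\uparrow I$.

For large $k$, the bounded plan $(a/I_k)b^3p^{-2}\one_{E_k}$ costs $a$ and has utility $\sqrt{aI_k}$. Hence $I<\infty$ and $\U^b(x_i)\ge\sqrt{aI}$. Equality therefore holds in the Cauchy--Schwarz estimate
$$\U^b(x_i)=\int_{\{b>0\}}(b^3/p)^{1/2}(px_i)^{1/2}\,d\mu\le\sqrt{aI}.$$
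It follows that $b=\nu p^{2/3}x_i^{1/3}$ on $\{b>0\}$ for some $\nu>0$. At a $Z$-equilibrium we have $x_i\le e+z$ with $z\in Z$. The inequality of arithmetic and geometric means then gives
\begin{equation}\label{amgm}
b\le\nu sp+\nu s^{-2}(e+z)\quad\text{for all }s>0.
\end{equation}
Define $H_k=e+Z_k-C$ and the closed sets
$$\mathcal N_k=\{b\in C:\dist(b,ks^{-2}H_k)\le ks\text{ for all }s>0\}.$$
These contain $0$. By \eqref{amgm}, $b\in\mathcal N_k$ as soon as $k\ge\max\{\nu,\nu\|p\|,\|z\|\}$. We take $\mathcal N=\bigcup_{k\in\mathbb N}\mathcal N_k$, and it remains to show that no $\mathcal N_k$ has interior points relative to $C$.

Suppose the contrary. Then there are $b_0\in C$ and $r>0$ with $b_0+y^+\in\mathcal N_k$ whenever $\|y\|\le r$. Take $s=r/(2k)$ and $H=ks^{-2}H_k$. Since $y\le b_0+y^+$ and $H-C=H$, we have $\dist(y,H)\le r/2$ for all $y\in\bar B(0,r)$. Hence $\sup_{h\in H}\ip\phi h\ge r/2$ for every unit vector $\phi$. As $H$ is closed and convex, it contains $\bar B(0,r/2)$. This contradicts $\inte(Z-C)=\emptyset$.

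(b) By Baire's theorem, some $Z_k-C$ has an interior point. Choose $z_0\in Z$ with $z_0+e\notin C$, and let $p_0\in P$ be a multiple of $(z_0+e)^-$. Then $\ip{p_0}{z_0+e}<0$. For small $\eta>0$, the set
$$W=(1-\eta)z_0+\eta Z_k\subseteq Z$$
satisfies both hypotheses of Theorem \ref{tech} with $\omega=0$. That theorem gives a demand with $z(\bar x)=\lambda\bar w\in Z$.

(c) If $-C\subseteq Z$, then $Z$ is not bounded below, and $Z-C=Z$ because $Z$ is closed and convex. If also $\inte Z\ne\emptyset$, the construction in (b) gives, for any economy, a demand with $z(\bar x)\in\lambda\bar w-C\subseteq Z$.

Conversely, suppose that every economy has a $Z$-equilibrium. A single agent with utility $-\ip\one x$ always demands $0$. So $-e\in Z$ for every $e\in L$ which is positive almost everywhere. By closedness $-C\subseteq Z$. Hence $Z=Z-C$, and (a) shows that this set has an interior point.
\end{proof}

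For monotone economies we obtain a complete answer for all symmetric clearing sets and all cones.

\begin{theorem}\label{cones}
\begin{enumerate}
\item[(a)] Let $Z=-Z$ be a clearing set. Every monotone economy has a $Z$-equilibrium if and only if $\inte(Z-C)\ne\emptyset$.
\item[(b)] Let $\Phi\subseteq L$ be a closed convex cone, and let $Z=\{z:\ip\phi z\le0\text{ for all }\phi\in\Phi\}$. Every monotone economy has a $Z$-equilibrium if and only if $-C\not\subseteq\Phi$ and \eqref{test} holds for some $c$.
\end{enumerate}
If $\Phi$ is a subspace, the condition $-C\not\subseteq\Phi$ follows from \eqref{test}.
\end{theorem}

\begin{proof}
(a) Necessity is Theorem \ref{main}(a). If a symmetric set $Z$ is bounded below, then $Z-C$ lies in a translate of $-C$ and has empty interior. So sufficiency follows from Theorem \ref{main}(b).

(b) The cone $Z$ is bounded below exactly when $Z\subseteq C$. By the bipolar theorem this means $-C\subseteq\Phi$. In that case, consider a $Z$-equilibrium of a single agent with utility $\U^b$. From $z\ge0$ and $\ip pz\le0$ we get $z=0$ on $\{p>0\}\supseteq\{b>0\}$. Hence $e$ is itself a demand at $p$. Theorem \ref{main}(a), applied to the clearing set $\{0\}$, excludes this for all $b$ outside a meagre set. In view of Theorem \ref{main}, it remains to prove that \eqref{test} is equivalent to $\inte(Z-C)\ne\emptyset$.

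If the interior is non-empty, Baire's theorem gives $\bar B(w_0,r)\subseteq Z_k-C$ for some $k$ and $r>0$. For $\phi\in\Phi$ and $z\in Z_k$ we have $\ip{\phi^+}z\le\ip{\phi^-}z\le k\|\phi^-\|$. Therefore
$$\ip{\phi^+}{w_0}+r\|\phi^+\|\le k\|\phi^-\|.$$
Now \eqref{split} with $\eta=r/2$ yields \eqref{test}.

Conversely, assume \eqref{test} and let $q\in C$. Projecting $q$ onto $\Phi$, write $q=\phi+\zeta$ with $\phi\in\Phi$, $\zeta\in Z$ and $\ip\phi\zeta=0$. Then $\phi^-\le|\zeta|$ and $\|\phi\|_1\le\|q\|_1+\sqrt{mT}\,\|\zeta\|$. Since $\ip q\zeta=\|\zeta\|^2$, we obtain, with $c'=1+c+c\sqrt{mT}$,
$$\|q\|\le c'\big(\|q\|_1+\|\zeta\|\big)\le c'\sup_{z\in Z_1}\ip q{\one+z}.$$
So the support function of the closed convex set $\one+Z_1-C$ is at least $\|q\|/c'$ on $C$, and it is infinite outside $C$. This set therefore contains $\bar B(0,1/c')$.

Finally, the only subspace containing $-C$ is $L$. It violates \eqref{test}, as indicator functions of small sets show.
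\end{proof}

We now apply these criteria to some concrete conditions.

\begin{corollary}\label{dce}
For every economy and every $\varepsilon>0$ there is a dynamic competitive equilibrium with $\|z^+\|\le\varepsilon$.
\end{corollary}
\begin{proof}
The clearing set defined by \eqref{mean} and $\|z^+\|\le\varepsilon$ contains $-C$ and a ball around $-\one$. Apply Theorem \ref{main}(c).
\end{proof}

\begin{corollary}\label{examples}
Let $m=1$, let $\mathcal T\subseteq(0,T]$ be non-empty, and let $k\ge2$ be an integer.
\begin{enumerate}
\item[(a)] The inventory conditions $\int_0^sz\,dt\le0$, $s\in\mathcal T$, can be met in every economy if and only if $\inf\mathcal T>0$.
\item[(b)] The conditions $\int_0^sz\,dt=0$, $s\in\mathcal T$, can be met in every monotone economy if and only if $\mathcal T$ is finite.
\item[(c)] In every monotone economy, the Fourier coefficients of $z$ can be made to vanish at $0$ and at all integers not divisible by $k$. In some monotone economies they cannot be made to vanish at all multiples of $k$.
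\end{enumerate}
\end{corollary}
\begin{proof}
In each negative case, the closed convex cone $\Phi$ generated by the conditions contains indicator functions of sets of arbitrarily small positive measure. These sets are short intervals in (a) and (b), and $T/k$-periodic sets in (c). Hence \eqref{test} fails.

We turn to the positive cases. In (a), $Z$ contains $-C$ and $\bar B(-\one,\sqrt{\inf\mathcal T})$. In (b), $\Phi$ is a finite-dimensional subspace, so \eqref{test} holds. In (c), $Z$ is the space of $T/k$-periodic functions of mean zero. Extend $y\in L$ periodically and put $y^\sharp(t)=\sum_{l=0}^{k-1}|y(t+lT/k)|$. For small $\|y\|$ we have $y-\one\le y^\sharp-(k\|y\|_1/T)\one\in Z$. Thus $-\one\in\inte(Z-C)$, and Theorem \ref{cones}(a) applies.
\end{proof}

\subsection{Case of Exact Clearing outside a Small Set}

Fix any $E\subseteq\Omega$ with $\mu(E)>0$. By Theorem \ref{main}(a), even the requirement that $z\le0$ on $E$ fails in some monotone economies. Nevertheless, each monotone economy clears exactly on a set of almost full measure, which depends on the economy.

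\begin{theorem}\label{lusin}
Consider a monotone economy, functions $\phi_1,\dots,\phi_d\in L$ and $\varepsilon>0$. Then there are $\bar p\in P$ and a demand $\bar x$ at $\bar p$ such that $z=z(\bar x)$ satisfies
$$\mu(\{z\ne0\})<\varepsilon,\qquad\|z\|<\varepsilon,\qquad\ip{\phi_l}z=0\quad(l=1,\dots,d).$$
In particular, there is a dynamic competitive equilibrium with equality in \eqref{mean} at which all markets clear exactly outside a set of dates of measure less than $\varepsilon$.
\end{theorem}

If no Walrasian equilibrium exists, we shall find a bundle of small support which is expensive at all nearly clearing prices with given utility levels. We use it as the input of a technology. This technology then breaks even only by delivering goods at the few dates where their net price is very high.

\begin{proof}
If a Walrasian equilibrium exists, there is nothing to prove. Assume that none exists. We may also assume that $d\ge1$ and that the $\phi_l$ are linearly independent.

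\medskip\noindent\emph{Step 1: a correction supported on a small set.}
There is $A\subset\Omega$ with $\mu(A)<\varepsilon/4$ on which the $\phi_l$ remain independent. To see this, start from $A=\emptyset$. While some non-zero $\phi$ in their span vanishes on $A$, add to $A$ a subset of $\{\phi\ne0\}$ whose measure lies in $(0,\varepsilon/(4d))$. Each step lowers the dimension of the space of such $\phi$, so at most $d$ steps are needed.

Consequently $\chi\mapsto(\ip{\phi_l}\chi)_l$ maps the bounded functions vanishing outside $A$ onto $\mathbb R^d$. Choose such functions $\chi_1,\dots,\chi_d$ biorthogonal to the $\phi_l$, and put
$$\Lambda y=\sum_l\ip{\phi_l}y\chi_l,\qquad Ry=y-\Lambda y.$$
Then $Ry$ is orthogonal to every $\phi_l$, and $Ry=y$ outside $A$. Fix $\kappa>0$ with $\|\Lambda y\|_\infty\le\kappa\|y\|$ for all $y$. For $p\in P$ it follows that
\begin{equation}\label{kappa}
|\ip p{\Lambda y}|\le\kappa T\|y\|,\qquad\|R^*p\|_1\le\kappa_1:=T+\kappa T\sqrt{mT}.
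\end{equation}
Fix $\delta>0$ with $\kappa\delta\le1/4$ and $2^n\delta^2<\varepsilon/4$.

\medskip\noindent\emph{Step 2: attainable utility levels.}
Let $V$ be the set of $v\in\Delta$ such that $v\le\U(x)$ for some $x\in C^n$ with $z(x)=0$. Suppose that $x^k\in C^n$, $\|z(x^k)\|\to0$, $v^k\le\U(x^k)$ and $v^k\to v$ in $\Delta$. Since $0\le x_i^k\le e+z(x^k)$, a subsequence of $(x^k)$ converges weakly. Weak upper semi-continuity then gives $v\in V$. Hence $V$ is compact, and for every relatively open $O$ with $V\subseteq O\subseteq\Delta$ there is $\theta\in(0,\varepsilon)$ such that
\begin{equation}\label{theta}
x\in C^n,\ \|z(x)\|\le\theta\quad\Longrightarrow\quad\U(x)\in O.
\end{equation}

\medskip\noindent\emph{Step 3: expensive bundles of small support.}
Fix $v\in V$, and take $x$ as in the definition of $V$. Following the construction of Debreu and Scarf \cite{DS}, let $G$ be the convex cone generated by $C$ and by all vectors $y-e_i$ with $i\in\mathcal I$, $y\in C$ and $\U_i(y)>v_i$.

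We claim that $G$ is dense in $L$. Otherwise some $p\in P$ is non-negative on $G$, and \eqref{cheap} gives $\U_i\le v_i$ on $M_i(p)$. Taking $y=x_i+s\one$ and letting $s\downarrow0$ gives $\ip p{x_i}\ge\ip p{e_i}$ for all $i$. These are equalities because $z(x)=0$. Then $(p,x)$ is a Walrasian equilibrium, contrary to our assumption.

Choose $g\in G$ with $\|g+2\cdot\one\|\le\delta$, and put $\psi_v=(g+\one)^+$. Where $\psi_v\ne0$, we have $g+2>1$ and $\psi_v\le g+2$. Therefore
$$\|\psi_v\|\le\delta,\qquad\mu(\{\psi_v\ne0\})\le\delta^2.$$
Write $g$ as a finite sum $g_0+\sum_r\alpha_r(y_r-e_{i_r})$, with $g_0\in C$, $\alpha_r\ge0$ and $\U_{i_r}(y_r)>v_{i_r}$. The set
$$O_v=\{v'\in\Delta:v'_{i_r}<\U_{i_r}(y_r)\text{ for all }r\}$$
is a relatively open neighbourhood of $v$. If $x'$ is a demand at $p\in P$ with $\U(x')\in O_v$, then $y_r\notin M_{i_r}(p)$ for all $r$. Hence $\ip pg\ge0$, and
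\begin{equation}\label{local}
\ip p{\psi_v}\ge\ip p{g+\one}\ge T.
\end{equation}

\medskip\noindent\emph{Step 4: gluing with bounded overlap.}
The sets $O_v$, $v\in V$, and $\Delta\setminus V$ form an open cover of $\Delta$. For an integer $\ell\ge1$ consider the functions
$$\beta_a(v)=\prod_{i=1}^n\big(1-\ell|v_i-a_i|\big)^+,\qquad a\in\{0,1/\ell,\dots,1\}^n.$$
They sum to $1$ on $\Delta$, and at most $2^n$ of them are non-zero at any point. By Lebesgue's number lemma we can fix $\ell$ so that the closed support of each $\beta_a$ in $\Delta$ lies in one member of the cover. If this support meets $V$, choose $O_v$ containing it and put $\psi^a=\psi_v$. Otherwise put $\psi^a=0$. The map $\psi(v)=\sum_a\beta_a(v)\psi^a\in C$ is continuous, and
\begin{equation}\label{psi}
\|\psi(v)\|\le\delta,\qquad\mu(\{\psi(v)\ne0\})\le2^n\delta^2<\varepsilon/4\qquad(v\in\Delta).
\end{equation}
Let $O$ be $\Delta$ with the supports that miss $V$ removed. It is relatively open and contains $V$. Choose $\theta$ for it as in \eqref{theta}. By \eqref{local}, every demand $x$ at a price $p\in P$ satisfies
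\begin{equation}\label{expensive}
\|z(x)\|\le\theta\quad\Longrightarrow\quad\ip p{\psi(\U(x))}\ge T.
\end{equation}

\medskip\noindent\emph{Step 5: the technology.}
Put $\gamma=\theta/(3\delta\|R\|)$. Choose $E\subset\Omega$ and $N>0$ with
$$0<\mu(E)<\frac\varepsilon4,\qquad3\kappa\sqrt{\mu(E)}\le\frac14,\qquad\|e\one_E\|<\frac{\gamma\delta}4,\qquad\frac{\kappa_1\delta}{NT}<\frac\varepsilon4.$$
Let $h=\one_E/\sqrt{\mu(E)}$, and define
\begin{gather*}
\mathcal B=\{u\in C:\|u\|+N\|u\|_1\le\delta/2\},\\
W=\gamma R(\mathcal B),\qquad\omega(v)=-\gamma R\big(\psi(v)+\delta h\big).
\end{gather*}
The set $W$ is convex and weakly compact. For small $\|y\|$ we have $y^+\in\mathcal B$ and $y-\kappa\delta\one\le R(y^+)$. So hypothesis (i) of Theorem \ref{tech} holds.

Every element of $W(v)$ has the form $\gamma Ry$ with $y=u-\psi(v)-\delta h$ and $u\in\mathcal B$. Here
$$\|y\|\le3\delta,\qquad\ip hy\le-\delta/2,\qquad|\ip h{\Lambda y}|\le3\kappa\delta\sqrt{\mu(E)}\le\delta/4.$$
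Hence $\ip h{\gamma Ry+e}\le-\gamma\delta/4+\|e\one_E\|<0$. So hypothesis (ii) holds with $p_0$ a multiple of $h$.

Theorem \ref{tech} gives $\bar p\in P$ and a demand $\bar x$ at $\bar p$ such that, with $\bar v=\U(\bar x)$, the price $\bar p$ is non-positive on $W(\bar v)$ and
\begin{equation}\label{z}
z=z(\bar x)=\lambda\gamma R\big(\bar u-\psi(\bar v)-\delta h\big),\qquad\lambda\in[0,1],\quad\bar u\in\mathcal B.
\end{equation}
Thus $z$ is orthogonal to every $\phi_l$, and $\|z\|\le\theta<\varepsilon$. Moreover $\lambda>0$, because there is no Walrasian equilibrium.

\medskip\noindent\emph{Step 6: the support of $\bar u$ is small.}
Put $q=R^*\bar p$ and $\tau=\ip q{\psi(\bar v)+\delta h}$. By \eqref{kappa} and \eqref{expensive},
$$\tau\ge T-2\kappa T\delta\ge T/2.$$
Since $\bar p$ is non-positive on $W(\bar v)$, we have $\ip qu\le\tau$ on $\mathcal B$. By homogeneity,
$$\ip qu\le\frac{2\tau}\delta\big(\|u\|+N\|u\|_1\big)\quad\text{for all }u\in C.$$
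Walras' law and $\lambda>0$ give $\ip q{\bar u}=\tau$. Let $F=\{\bar u>0\}\cap\{q<2N\tau/\delta\}$, and take $u=\bar u\one_{\Omega\setminus F}$ in the last display. We obtain
$$\tau-\int_Fq\bar u\,d\mu\le\tau-\frac{2N\tau}\delta\int_F\bar u\,d\mu,$$
which forces $\mu(F)=0$. So $q\ge NT/\delta$ almost everywhere on $\{\bar u>0\}$. By \eqref{kappa},
$$\mu(\{\bar u>0\})\le\frac{\kappa_1\delta}{NT}<\frac\varepsilon4.$$

By \eqref{z}, the function $z$ vanishes outside $A\cup E\cup\{\psi(\bar v)\ne0\}\cup\{\bar u>0\}$. In view of \eqref{psi}, each of these four sets has measure less than $\varepsilon/4$. This proves the first assertion. For the second, take the $\phi_l$ to be the indicator functions of $[0,T]\times\{l\}$, $l=1,\dots,m$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] Theorem \ref{lusin} shows that Walrasian equilibrium can be restored by rescheduling the endowments on a small set, without changing the total of any good. Take $z$ as in its second assertion and put $F=\{z\ne0\}$. Choose $\alpha_i\ge0$ with sum $1$ and $\alpha_i\ip{\bar p}{e\one_F}=\ip{\bar p}{e_i\one_F}$. The endowments
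$$e_i'=e_i\one_{\Omega\setminus F}+\alpha_i(e+z)\one_F\in C$$
give the same budget sets at $\bar p$, by Walras' law, and $\sum_ie_i'=\sum_i\bar x_i$.

\item[(b)] Under either of the assumptions (A1) and (A2) of \cite{SV}, the mean value utilities are continuous and quasi-concave on $C$. Corollary \ref{dce} therefore gives the conclusion of \cite[Theorem 4.1]{SV} from survivability alone. The compactness hypothesis of that theorem is not available under survivability: the truncated budget sets contain $\{x:0\le x\le e_i\}$, which is closed and not norm compact.

\item[(c)] The price set in \eqref{qvi} cannot be taken to be all of $P$. This would force $z\le0$, which Theorem \ref{main}(a) excludes in general. The assertion over all of $P$ in \cite[Theorem 3.3]{CZ} (arXiv version) thus needs further hypotheses. Its proof uses a theorem for weakly compact strategy sets, whereas $P$ is unbounded.

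\item[(d)] One case is left open. For monotone economies and a clearing set which is bounded below, but is neither symmetric nor a cone, we have proved only that $\inte(Z-C)\ne\emptyset$ is necessary.
\end{itemize}
\end{remark}

\end{document}
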